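# Necessary Conditions Common to All Derivate Containers in Six or More Variables

Claude

*Autonomous unpublished manuscript*

Necessary conditions for Lipschitz-continuous problems can be obtained by approximating the data with \(C^1\) functions, and each approximation scheme yields its own conditions. For functions of \(n\ge 6\) variables, we determine which multipliers no scheme can eliminate. A real locally Lipschitz function \(f\) is, near a compact set, a uniform limit of smooth functions with gradients uniformly bounded and bounded away from zero if and only if both \(f\) and \(-f\) have positive weak slope on that set. Consequently, a given Lagrange multiplier is admitted by every derivate container exactly when the Lagrangian or its negative has weak slope zero. The approximations can be made to agree with \(f\) near any compact subset around which \(f\) is smooth. With this last requirement the theorem is false for \(n=5\).

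## 1. Introduction

Warga [14] derived a maximum principle for unilateral control problems with Lipschitz-continuous data by mollifying the data and passing to the limit in the necessary conditions for the smooth problems. If a function is written as a composition and its factors are mollified separately, different conditions result, and they may be stronger [14, Theorem 2.3]. The representation serves only to produce \(C^1\) approximations whose derivatives stay near a known set. This property became the general definition of a *derivate container* [15, 12].

The method thus offers infinitely many necessary conditions for one problem. Suppose that a candidate for a minimum passes the test with a certain multiplier. Can a better approximation eliminate that multiplier? For a real function \(f\), this asks for the intersection of all derivate containers of \(f\) at a point. The intersection contains the limiting subgradients and supergradients [10, Section 2.5.2], and it is contained in Clarke's generalized gradient [3].

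We identify this intersection when there are at least six variables. A vector \(p\) can be excluded precisely when \(v\mapsto f(v)-p\cdot v\) can be both increased and decreased, at a linear rate, by continuous deformations of a neighborhood of the point. These are the deformations that define the weak slope of Degiovanni and Marzocchi [6].

The closest approximation theorems known to us are governed by Clarke's gradient. Czarnecki and Rifford [5] construct smooth approximations whose gradients converge to it graphically. Kondo [9] approximates Lipschitz maps that are nonsingular in Clarke's sense by smooth fibrations. In our situation Clarke's gradient may contain zero, the level sets need not be manifolds, and the deformations need not be injective or Lipschitz-continuous.

We replace closely spaced level sets of \(f\) by smooth hypersurfaces and show that the layers between them are products. For this we use the end theorem and the thin \(h\)-cobordism theorem of Quinn [11], to whom the use of the end theorem for resolving singular hypersurfaces is also due. These theorems give no bounds on derivatives, whereas a derivate container requires bounds independent of the accuracy of approximation. The main work is to carry out the construction at every small scale with one finite list of local pieces. The device of building a map from finitely many local choices is borrowed from Lipschitz and quasiconformal topology; see Tukia and Väisälä [13]. Related questions of bounded geometry are studied by Attie [2].

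Our results are Theorems 2.2–2.4. The last one uses Akbulut's contractible \(4\)-manifold [1] to show that the full statement of Theorem 2.2 fails in five variables. Section 3 contains the proofs.

## 2. Regular Points and Derivate Containers

**2.1. Definitions and Assumptions.** We write \(|x|=\max_i|x^i|\), and \(\|x\|\) for the Euclidean norm. Distances, diameters and Lipschitz constants refer to \(|\cdot|\). The word "smooth" means \(C^\infty\). Throughout, \(V\) is an open subset of \(\mathbb R^n\), and \(f:V\to\mathbb R\) and \(\phi:V\to\mathbb R^m\) are locally Lipschitz.

A compact set \(\Lambda\) of \(m\times n\) matrices is a *derivate container* for \(\phi\) at \(x\) if, for every \(\epsilon>0\), there are a neighborhood of \(x\) and \(C^1\) maps converging uniformly to \(\phi\) on it whose derivatives take all their values within \(\epsilon\) of \(\Lambda\).

We call \(x\) a *regular point* of \(f\), with *rate* \(\sigma>0\), if there are a neighborhood \(U\) of \(x\), a number \(\tau>0\), and a continuous \(H:U\times[-\tau,\tau]\to V\) such that

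\[
|H(v,t)-v|\le |t|,\qquad (\operatorname{sgn}t)\,[f(H(v,t))-f(v)]\ge\sigma|t|. \tag{2.1.1}
\]

Otherwise \(x\) is *critical*. In the terminology of [6], \(x\) is regular if and only if both \(f\) and \(-f\) have positive weak slope at \(x\).

**Theorem 2.2.** *Let \(n\ge6\) and let \(K\subset V\) be compact. The following statements are equivalent:*

(a) *every point of \(K\) is a regular point of \(f\);*

(b) *on some neighborhood of \(K\), \(f\) is a uniform limit of \(C^1\) functions whose gradients have norms bounded below by one positive constant.*

*More precisely, suppose that \(f\) has Lipschitz constant \(L\) near \(K\) and that every point of \(K\) is regular with rate \(\sigma\). Then there exist a constant \(C\), depending only on \(n\) and \(L/\sigma\), a neighborhood \(U\) of \(K\), and, for all small \(\alpha>0\), smooth functions \(g_\alpha\) such that*

\[
|g_\alpha-f|\le L\alpha,\qquad L/C\le\|\nabla g_\alpha\|\le CL\qquad\text{on }U. \tag{1}
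\]

*If \(K_0\subset K\) is compact and \(f\) is smooth near \(K_0\), we may also require that*

\[
g_\alpha=f\quad\text{on a neighborhood of }K_0\text{ independent of }\alpha. \tag{2}
\]

*The implication* (b) \(\Rightarrow\) (a) *holds for every \(n\).*

This answers the question about multipliers.

**Theorem 2.3.** *Let \(n\ge6\), \(x\in V\), \(0\ne l\in\mathbb R^m\), and \(p\in\mathbb R^n\). Every derivate container for \(\phi\) at \(x\) has an element \(M\) with \(l^TM=p^T\) if and only if \(x\) is a critical point of \(v\mapsto l\cdot\phi(v)-p\cdot v\).*

*In particular, the intersection of all derivate containers for \(f\) at \(x\) is*

\[
\{p^T\mid x\text{ is a critical point of }v\mapsto f(v)-p\cdot v\}.
\]

Regularity is preserved by bi-Lipschitz changes of the independent variables. Hence, for \(n\ge6\), so is the existence of a derivate container for \(f\) that omits zero.

**Theorem 2.4.** *There is a positively homogeneous Lipschitz function \(f:\mathbb R^5\to\mathbb R\), smooth away from \(0\), with the following properties:*

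(a) *every point of \(\mathbb R^5\) is regular;*

(b) *every \(C^1\) function that agrees with \(f\) near the unit sphere, and is defined on the closed unit ball, has a zero of its gradient in that ball.*

*Thus, for \(n=5\), conclusions* (1) *and* (2) *of Theorem 2.2 cannot always hold together.*

*Remark.* Consider the unilateral problem of [14] without a terminal constraint. Let \(y_v\) be trajectories satisfying the initial condition and depending Lipschitz-continuously on \(v\in V\), with \(y_{\bar v}\) admissible. If \(y_{\bar v}\) is minimizing, then \(\bar v\) minimizes

\[
f(v)=\max\Big\{h^0(y_v(t_1))-h^0(y_{\bar v}(t_1)),\ \max_{t,i}a^i(t,y_v(t))\Big\},
\]

and every derivate container for \(f\) at \(\bar v\) contains zero. For \(n\ge6\), Theorem 2.3 says that some derivate container for \(f\) rules out \(\bar v\) exactly when \(\bar v\) is regular.

Theorem 2.3 treats one multiplier at a time. It does not assert that one container excludes all removable multipliers. We also do not decide the implication (a) \(\Rightarrow\) (b) of Theorem 2.2, without requirement (2), for \(n\le5\).

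## 3. Proofs

**3.1. Notation.** We write \(Q(z,r)=\{x\mid |x-z|<r\}\), \(Q_r=Q(0,r)\), and \(d(x,A)\) for the distance from a point to a set. We set

\[
A^r=\{x\mid d(x,A)<r\},\qquad N_{-r}=\{x\mid \overline{Q(x,r)}\subset N\}.
\]

Fix \(c\ge1\). A function \(F:\mathbb R^n\to\mathbb R\) is *\(c\)-regular* on an open set \(U\) if it has Lipschitz constant \(1\) and there is a continuous \(H:U\times[-1,1]\to\mathbb R^n\) with

\[
|H(x,t)-x|\le c|t|,\qquad(\operatorname{sgn}t)[F(H(x,t))-F(x)]\ge|t|.
\]

A *slab* is a set \(S=F^{-1}(J)\), where \(J\) is a closed interval, possibly a point or a half-line.

A *region* in an open set \(N\) is a relatively closed set \(\Omega\subset N\) which, near each point of its relative boundary \(M\), has the form \(\{u\le0\}\) with \(u\) smooth and \(\nabla u\ne0\). Both \(\emptyset\) and \(N\) are regions.

We say that \(M\) is *\(\delta\)-tight in \(S\) over \(N\)* if \(M\subset S\) and there is a continuous map

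\[
\rho:S\cap N_{-\delta}\to M,\qquad |\rho(x)-x|\le\delta,\qquad \rho(x)=x\quad(x\in M\cap N_{-\delta}).
\]

This property persists if we increase \(\delta\), restrict to a smaller open set, or pass to a smaller slab containing \(M\).

Let \(W\) be a smooth manifold whose boundary is the disjoint union of two closed subsets \(M,M'\). A *product structure* is a diffeomorphism \(\theta\) of \(O\times[0,1]\) onto an open subset of \(W\), where \(O\) is open in \(M\), \(\theta(x,0)=x\), and \(\theta(x,1)\in M'\). The parametrized arcs \(\theta(x,\cdot)\) are its *tracks*. If \(W\subset\mathbb R^n\), we call \(\theta\) a *\(\delta\)-product structure over \(A\)* when its image contains \(W\cap A\) and its tracks have diameter less than \(\delta\).

**3.2. Two Theorems of Quinn.** We use the following results in the smooth category. In both, \(n\ge6\) and \(X\) is a locally compact, locally contractible metric space.

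*End theorem* [11, Theorem 1.4]. Let \(T\) be a smooth \(n\)-manifold with boundary, and let \(e:T\to X\) be continuous and proper on \(\partial T\). A *neighborhood of the end* is an open \(E\subset T\) such that \(e\) is proper on \(T\setminus E\). Assume the following for every such \(E\).

(E1) \(e(E)=X\).

(E2) For every \(x\in X\) and neighborhood \(O\) of \(x\), there are smaller neighborhoods \(E'\) of the end and \(O'\) of \(x\) such that all maps of \(S^0\) or \(S^1\) into \(E'\cap e^{-1}(O')\) are null-homotopic in \(E\cap e^{-1}(O)\).

(E3) For every continuous \(\epsilon:X\to(0,\infty)\) there is a homotopy \(h_t:T\to T\), starting at the identity and stationary outside \(E\), such that the path \(e(h_t(x))\) has diameter less than \(\epsilon(e(x))\) and \(h_1(T)\) misses a neighborhood of the end.

Then \(T\) is an open subset of a smooth manifold \(T'\), with \(T'\setminus T\subset\partial T'\), and \(e\) extends to a proper map \(T'\to X\).

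*Thin \(h\)-cobordism theorem, relative form* [11, Theorem 2.7]. Let \(D\subset C\) be compact subsets of \(X\), with compact neighborhoods \(D'\subset C'\), and let \(\epsilon>0\). There is \(\delta>0\) with the following property. Let \((W;M,M')\) be as in 3.1, with \(\dim W=n\), and let \(e:W\to X\) be proper. Measure diameters after applying \(e\), and assume the following.

(H1) The inclusion \(e^{-1}(C')\to W\) can be deformed into \(M\), keeping points of \(M\) fixed, along paths of diameter less than \(\delta\). The same holds for \(M'\).

(H2) For every pair \((P,P_0)\) of finite complexes of dimension at most \(2\), and all maps \(a:P\to C'\), \(b_0:P_0\to W\) with \(e\circ b_0=a|P_0\), the map \(b_0\) extends to \(b:P\to W\) with \(e\circ b\) within \(\delta\) of \(a\).

(H3) A product structure \(\theta_0\) is given whose image contains \(e^{-1}(D')\) and whose tracks have diameter less than \(\delta\).

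Then there is a product structure whose image contains \(e^{-1}(C)\), whose tracks have diameter less than \(\epsilon\), and which includes every track of \(\theta_0\) meeting \(e^{-1}(D)\).

We assume \(n\ge6\) in Lemmas 3.4 and 3.5.

**Lemma 3.3.** *Let \(F\) be \(c\)-regular on \(U\), and let \(S=F^{-1}(J)\) be a slab.*

(a) *There is a continuous map \(\pi_J:\{x\in U_{-1}\mid d(F(x),J)\le1/c\}\to S\) with*

\[
|\pi_J(x)-x|\le c\,d(F(x),J)\le c\,d(x,S).
\]

(b) *Let \(M\) be the boundary of a region in \(N\subset U_{-1}\). Let \(\psi\) have Lipschitz constant \(1\), and let \(a+2\le b\) and \((c+2)\delta<1/2\). If \(M\) is \(\delta\)-tight in \(S\) over both \(N\cap\{\psi<b\}\) and \(N\cap\{\psi>a\}\), then it is \((c+2)\delta\)-tight in \(S\) over \(N\).*

*Proof.* (a) Let \(F(x)+w(x)\) be the point of \(J\) nearest to \(F(x)\). Set

\[
x_0=x,\qquad x_{k+1}=H(x_k,w(x_k)/c).
\]

This step has length at most \(|w(x_k)|\). It moves the value of \(F\) toward \(J\) by an amount between \(|w(x_k)|/c\) and \(|w(x_k)|\). Thus \(|w(x_k)|\le(1-1/c)^k|w(x)|\), and the sum of the step lengths is at most \(c|w(x)|\le1\). The iterates remain in \(U\) and converge uniformly to the required map.

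(b) Let \(\rho_1,\rho_2\) be the two given maps, in the order stated. Use \(\rho_1\) where \(\psi\le a+1/2\), and \(\rho_2\) where \(\psi\ge a+3/2\). In between, put \(t=\psi(x)-a-1/2\) and use

\[
\rho_1\big(\pi_J((1-t)x+t\rho_2(x))\big).
\]

The argument of \(\rho_1\) is within \((c+1)\delta\) of \(x\), so the formula makes sense on \(S\cap N_{-(c+2)\delta}\). The definitions agree at \(t=0\) and \(t=1\), and they fix the points of \(M\). Q.E.D.

**Lemma 3.4.** *Let \(0<\gamma\le\eta\le1/(20c)\). There is a finite collection \(\mathscr M\) of regions in \(Q_{12}\) with the following property. If \(F\) is \(c\)-regular on \(Q_{20}\) and \(b\in\mathbb R\), then some \(\Omega\in\mathscr M\) satisfies*

\[
Q_{12}\cap\{F\le b\}\subset\Omega\subset\{F\le b+\gamma\},
\]

*and its boundary is \(8c\eta\)-tight in \(F^{-1}([b-4\eta,b+4\eta])\) over \(Q_{12}\).*

*Proof. Step 1.* By adding a constant to \(F\), we may assume that \(b=-\gamma/4\). If \(|F(0)|>13\), the slab misses \(Q_{12}\), and either \(\emptyset\) or \(Q_{12}\) will do. The remaining functions form a totally bounded family for the uniform norm on \(Q_{20}\). Choose a finite \(\gamma/4\)-net among the members of this family.

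It suffices to construct, for each member \(F\) of the net, a region with

\[
Q_{12}\cap\{F\le0\}\subset\Omega\subset\{F\le\gamma/2\} \tag{1}
\]

whose boundary is \(8c\eta\)-tight in \(\{|F|\le5\eta\}\).

*Step 2.* Let \(\pi\) be the restriction of \(\pi_{\{0\}}\) to \(Q_{18}\cap\{|F|<1/c\}\), and let \(X=Q_{16}\cap\{F=0\}\). Then \(X\) is a retract of the open set \(\pi^{-1}(X)\), and so is locally compact and locally contractible. If \(X\) is empty, then \(\{|F|\le5\eta\}\) misses \(Q_{12}\), and we are done.

Choose a smooth \(\widetilde F\) within \(\gamma/20\) of \(F\), and a regular value \(s\in(\gamma/4,\gamma/3)\) of \(\widetilde F\). Set

\[
T=\pi^{-1}(X)\cap\{F>0,\ \widetilde F\le s\},\qquad e=\pi|T.
\]

This is a smooth manifold with boundary. We have \(F<\gamma/2\) on \(T\), and \(T\) contains \(\overline Q_{14}\cap\{0<F\le\gamma/5\}\).

Since \(|\pi(x)-x|\le c\gamma\) on \(T\cup X\), the map \(\pi:T\cup X\to X\) is proper. Hence \(e\) is proper on \(\partial T\), and an open \(E\subset T\) is a neighborhood of the end exactly when \(E\cup X\) is open in \(T\cup X\). We verify (E1)–(E3).

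Suppose that \(x_0\in X\setminus e(E)\). Take a small cube \(Q\) about \(x_0\), and put \(\Sigma=(X\cap\overline Q)\cup\partial Q\). Let \(\psi\ge0\) be a sufficiently small continuous function, supported near \(x_0\), with \(\psi(x_0)>0\). The maps \(x\mapsto\pi(H(x,t\psi(x)))\), extended by the identity, deform \(\Sigma\) within itself into a compact set \(\Sigma'\) missing a cube \(Q'\) about \(x_0\).

There are points \(p_+,p_-\in Q\cap Q'\) at which \(F\) has opposite signs. The set \(\Sigma\) separates them, and \(\Sigma'\) does not. This contradicts Borsuk's criterion [7, Chapter XI]: a compact subset of \(S^n\setminus\{p_+,p_-\}\) separates the two points if and only if its inclusion in that space is not null-homotopic. Thus (E1) holds.

For (E2), we can arrange that \(E'\cap e^{-1}(O')\subset Q(x,r)\), with \(r\) as small as we wish. On the image of a sphere in this set we have \(F\ge s_0\) for some \(s_0\in(0,r]\). Contract the sphere linearly in \(Q(x,r)\) and apply \(\pi_{[s_0,\infty)}\). The resulting contraction lies in \(\{F>0\}\cap Q(x,(2c+1)r)\), which is contained in \(E\cap e^{-1}(O)\) for small \(r\).

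For (E3), choose a continuous \(\psi\ge0\) on \(T\cup X\), positive on \(X\) and supported in \((E\cup X)\setminus\partial T\). Take it so small that the paths \(h_t(x)=H(x,t\psi(x))\) stay in \(T\) for \(x\in T\) and satisfy the diameter condition. We have \(F(h_1(x))\ge\psi(x)\). If \(h_1(x_j)\to x_0\in X\), then \(\psi(x_j)\to0\) and therefore \(x_j\to x_0\), contrary to \(\psi(x_0)>0\). Thus \(h_1(T)\) misses a neighborhood of the end.

*Step 3.* Let \(T'\) be given by the end theorem, and let \(B=T'\setminus T\). Since \(e\) is proper on \(\partial T\), the set \(B\) is a union of components of \(\partial T'\).

Define \(\iota:T'\to T\cup X\) to be the identity on \(T\) and the extension of \(e\) on \(B\). It is continuous. Indeed, a sequence in \(T\) converging to \(y\in B\) is relatively compact in \(T\cup X\), by properness of \(\pi\), and its only possible cluster point there is \(e(y)\). Also, \(\iota^{-1}(\overline Q_{14})\) is compact.

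Choose a closed smooth collar \(B\times[0,1]\subset T'\) whose segments have \(\iota\)-images of diameter less than \(\eta\). By compactness we can choose, in this order, small positive numbers \(s_2,t_0,s_1\) so that

\[
\overline Q_{14}\cap\{0<F\le s_2\}\subset B\times(0,1),
\]
\[
\overline Q_{14}\cap(B\times\{t_0\})\subset\{s_1\le F\le s_2\}.
\]

Then

\[
\Omega=Q_{12}\cap\big(\{F\le0\}\cup(B\times(0,t_0])\big)
\]

is a region with boundary \(Q_{12}\cap(B\times\{t_0\})\), and it satisfies (1). On \(Q_{12}\cap\{|F|\le5\eta\}\), apply \(\pi_{[s_1,s_2]}\) and then project along the collar to \(B\times\{t_0\}\). This map fixes the boundary of \(\Omega\) and moves points by at most \(6c\eta+\eta\). Q.E.D.

The point of the next lemma is that \(\delta\) does not depend on \(F\).

**Lemma 3.5.** *Let \(A_0\subset A\subset\mathbb R^n\) be compact and let \(\mu,\epsilon\in(0,1)\). There is \(\delta>0\), depending only on these data and \(c\), with the following property.*

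*Let \(F\) be \(c\)-regular on \(A^3\), and let \(S\) be a slab. Let \(\Omega\subset\operatorname{int}\Omega'\) be regions in \(A^\mu\) whose boundaries \(M,M'\) are \(\delta\)-tight in \(S\), and suppose that \(W=\Omega'\setminus\operatorname{int}\Omega\subset S\). Let \(\theta_0\) be a \(\delta\)-product structure on \(W\) over \(A_0^{\mu/2}\).*

*Then \(W\) has an \(\epsilon\)-product structure over \(A\) that includes every track of \(\theta_0\) meeting \(A_0\).*

*Proof. Step 1.* Otherwise there are counterexamples, indexed by \(j\), with \(\delta_j\to0\). Each \(W_j\) meets \(A\), since the empty product structure would otherwise suffice. After passing to a subsequence, \(d(\cd ot,S_j)\) converges locally uniformly to \(d(\cdot,Y)\) for a nonempty closed set \(Y\). Let \(\pi_j\) be the map of Lemma 3.3(a) for \(S_j\).

We construct a retraction onto \(Y\) near \(A\). Let \(a_k=2^{-k}a_0\), with \(a_0>0\) small. Choose \(j_k\) so that \(|d(\cdot,S_{j_k})-d(\cdot,Y)|\le a_k\) on \(A^3\), and put

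\[
P_k(x)=x+\min\{1,d(x,Y)/a_k\}\,[\pi_{j_k}(x)-x].
\]

Where defined, \(P_k\) fixes \(Y\) and satisfies

\[
|P_k(x)-x|\le c\,[d(x,Y)+a_k],\qquad d(P_k(x),Y)\le3ca_k.
\]

If \(a_0\) is small enough, the compositions \(P_k\circ\cdots\circ P_1\) are therefore defined on \(A^1\cap Y^{a_0}\). They converge uniformly to a continuous map \(r\) into \(Y\) that fixes \(Y\cap A^1\).

Consequently \(X=Y\cap A^{4\mu/5}\) is a retract of an open set, and is locally compact and locally contractible. Moreover,

\[
\omega_j=\sup\{|r(x)-x|\mid x\in S_j\cap A^\mu\}\longrightarrow0.
\]

For large \(j\), the restriction \(e_j\) of \(r\) to \(W_j^*=W_j\cap r^{-1}(X)\) is a proper map into \(X\), because \(W_j\) is closed in \(A^\mu\) and \(W_j^*\subset A^{9\mu/10}\).

*Step 2.* Set

\[
C=Y\cap\overline{A^{\mu/10}},\qquad C'=Y\cap\overline{A^{\mu/5}},
\]

and define \(D,D'\) in the same way from \(A_0\). We check (H1)–(H3) for \(e_j\), with errors tending to zero.

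Let \(\rho_j,\rho'_j\) be the maps that express tightness. On \(S_j\cap(A^\mu)_{-\delta_j}\), define

\[
R_j=
\begin{cases}
\rho_j&\text{in }\Omega_j,\\
\text{the identity}&\text{in }W_j,\\
\rho'_j&\text{outside }\operatorname{int}\Omega'_j.
\end{cases} \tag{1}
\]

This is a continuous map into \(W_j\). Thus \(q_j=R_j\circ\pi_j\) fixes the points of \(W_j\) and satisfies

\[
|q_j(x)-x|\le c\,d(x,S_j)+\delta_j.
\]

The homotopy \(q_j((1-t)x+t\rho_j(x))\), and the corresponding one with \(\rho'_j\), give (H1).

In (H2), we have \(|b_0-a|\le\omega_j\) on \(P_0\). By Tietze's theorem, \(b_0\) extends to \(\widetilde b:P\to\mathbb R^n\) with \(|\widetilde b-a|\le\omega_j\). Then \(b=q_j\circ\widetilde b\) extends \(b_0\), and its distance from \(a\) tends to zero uniformly in \(P,a,b_0\).

All these maps take values in \(W_j^*\) for large \(j\). Finally, the given tracks that meet \(A_0^{\mu/3}\) provide (H3).

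Apply the thin \(h\)-cobordism theorem with \(\epsilon/2\). Since \(\omega_j\to0\), for large \(j\) the resulting product structure covers \(W_j\cap A\), has tracks of diameter less than \(\epsilon\) in \(\mathbb R^n\), and retains the tracks meeting \(A_0\). This is a contradiction. Q.E.D.

**3.6. Proof of Theorem 2.2.** *Step 1. The implication* (b) \(\Rightarrow\) (a). Work on a cube \(Q(x,3\tau)\) about a point of \(K\). After a slight mollification, we may assume that the approximations \(g_j\) are smooth and that \(\|\nabla g_j\|\ge b>0\). After passing to a subsequence, we may assume that \(|g_j-f|\le2^{-j}\tau b/8\).

Let \(\Phi_j\) be the flow of \(\nabla g_j/\|\nabla g_j\|\). Choose a continuous partition of unity \((\chi_j)_{j\ge1}\) on \((0,\tau]\), with \(\chi_j\) vanishing outside \((2^{-j}\tau,2^{2-j}\tau)\). For \(v\in Q(x,\tau)\) and \(0<|t|\le\tau\), define \(H(v,t)\) by following the flows \(\Phi_j\), in order of increasing \(j\), for the times \(\chi_j(|t|)t\). Put \(H(v,0)=v\).

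Then \(H\) is continuous and \(|H(v,t)-v|\le|t|\). At most two flows are used, and for each of them the increments of \(f\) and \(g_j\) differ by at most \(b|t|/4\). Hence (2.1.1) holds with \(\sigma=b/2\). This step is valid for every \(n\).

*Step 2. Rescaling.* Assume (a). By compactness, one rate \(\sigma\) serves at all points of \(K\). Choose finitely many deformations as in (2.1.1) and a subordinate partition of unity \((\chi_i)\) near \(K\). As in [4], apply these deformations successively, starting at \(v\), for the times \(\chi_i(v)t\). For small \(|t|\), this gives one deformation of rate \(\sigma\) on a neighborhood of \(K\).

Choose \(d_0>0\) so that this deformation is defined on \(K^{3d_0}\), \(f\) has Lipschitz constant \(L\) there, and \(f\) is smooth on \(K_0^{3d_0}\). We allow \(K_0=\emptyset\). Extend \(f|K^{3d_0}\) to \(\mathbb R^n\) with the same Lipschitz constant, and set

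\[
c=L/\sigma,\qquad F(x)=\frac{f(\alpha x)}{L\alpha},
\]
\[
Z=\mathbb Z^n\cap\alpha^{-1}K^{d_0},\qquad Z_0=\mathbb Z^n\cap\alpha^{-1}K_0^{d_0}.
\]

For small \(\alpha\), \(F\) is \(c\)-regular on \(Z^{20}\). On \(Z_0^{20}\) it is smooth, satisfies \(1/(nc)\le\|\nabla F\|\le1\), and has second derivatives tending uniformly to zero with \(\alpha\).

*Step 3. Constants and finite type.* Divide \(\mathbb Z^n\) into the \(q=30^n\) cosets of \((30\mathbb Z)^n\), called *colors* \(1,\dots,q\). Put

\[
\mu=\frac1{4q},\qquad r_i=3-2\mu i\quad(0\le i\le2q+1).
\]

Thus \(3/2<r_i\le3\).

Steps 5 and 6 apply Lemma 3.5 to pairs \((A,A_0)\) formed from cubes with integer centers and fixed radii. Up to integer translation, these pairs belong to a finite list depending only on \(n\).

Set \(\delta_{2q}=\mu/4\). For \(i=2q,\dots,1\), put

\[
\epsilon_i=\frac{\delta_i}{2(c+2)^2},
\]

and choose \(0<\delta_{i-1}\le\epsilon_i\) for which Lemma 3.5 holds, with \(\epsilon=\epsilon_i\), for every pair on that list. Finally, set

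\[
\eta=\frac{\delta_0}{10nc},\qquad\gamma=\frac{\eta}{4q+2},
\]

and fix the collection \(\mathscr M\) of Lemma 3.4. All these choices depend only on \(n\) and \(c\).

We shall construct sets and functions depending on \(F,Z,Z_0\) and an integer \(k\). Such an object has *finite type* if, for each \(R\), its restrictions to the cubes \(Q(z,R)\), \(z\in\mathbb Z^n\), translated to the origin, belong to a finite list depending only on \(n,c,R\). A region is considered together with its ambient open set. A product structure is represented by the function \(t\) and the vector field \(\partial/\partial t\) on its image.

We adopt the following rule. Whenever a given step applies Lemma 3.5 to the same data \((A,A_0,\Omega,\Omega',\theta_0)\), up to integer translation, we choose the same product structure, translated accordingly. This is possible because the conclusion of that lemma does not involve \(F\). Each operation below is then determined, in any cube, by data of finite type in a bounded neighborhood of that cube. Hence it preserves finite type.

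*Step 4. Where \(F\) is already smooth.* Fix a smooth \(\chi\ge0\), supported in \(Q_1\), whose integer translates sum to \(1\). Let \(\kappa>0\), with \(\eta/\kappa\) an integer. For each integer point \(z\in Z_0^{12}\), take the first-order Taylor polynomial of \(F\) at \(z\), and round its value and partial derivatives at \(z\) to multiples of \(\kappa\). Call the result \(\ell_z\), and put

\[
F^\#(x)=\sum_z\chi(x-z)\ell_z(x)\qquad(x\in Z_0^{10}).
\]

If \(\kappa\) is small in terms of \(n,c\), then for all small \(\alpha\)

\[
|F^\#-F|\le\gamma,\qquad
\|\nabla F^\#(x)-\nabla F(y)\|\le\frac1{4nc}\quad(|x-y|\le1). \tag{1}
\]

The vector field \(\xi=\nabla F^\#/\|\nabla F^\#\|^2\) satisfies \(|\xi|\le2nc\). Both \(\xi\) and the sets \(\{F^\#\le k\eta\}\) have finite type. Indeed, on a cube of fixed size, the rounded slopes and the differences of the rounded values range over finite sets, and \(k\eta\in\kappa\mathbb Z\).

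*Step 5. Construction of the hypersurfaces.* Let \(Z_i\) consist of the points of \(Z\setminus Z_0\) of color \(i\), and put

\[
\Gamma_i=Z_0\cup Z_1\cup\cdots\cup Z_i,\qquad N_i=\Gamma_i^{r_i}.
\]

Fix \(k\in\mathbb Z\), and let \(S=\{|F-k\eta|\le2\eta\}\). For \(i=0,\dots,q\), we construct a region \(\Omega^{(i)}\) in \(N_i\), of finite type, whose boundary is \(\delta_i\)-tight in \(S\) and which satisfies

\[
N_i\cap\{F\le k\eta-\gamma\}\subset\Omega^{(i)}
\subset\{F\le k\eta+(2i+1)\gamma\}. \tag{2}
\]

Start with \(\Omega^{(0)}=N_0\cap\{F^\#\le k\eta\}\). Following \(\xi\) to the level \(F^\#=k\eta\) moves a point of \(S\cap N_0\) by at most \(6nc\eta\le\delta_0\). This proves tightness.

Suppose that \(\Omega^{(i-1)}\) has been constructed, and let \(z\in Z_i\). Lemma 3.4, with \(b=k\eta+2i\gamma\), supplies a region \(\Omega'\) in \(Q(z,12)\) that is a translate of a member of \(\mathscr M\). Its boundary is \(\delta_0\)-tight in \(S\). By (2), \(\Omega^{(i-1)}\subset\operatorname{int}\Omega'\) wherever both are defined, and the layer \(W\) between them lies in \(S\).

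Apply Lemma 3.5 with

\[
A=\overline{\Gamma_{i-1}^{r_i}}\cap\overline{Q(z,10)},\qquad A_0=\emptyset.
\]

Both regions are defined on \(A^\mu\), so we obtain an \(\epsilon_i\)-product structure \(\theta\) over \(A\).

Fix once and for all a smooth \(\lambda:\mathbb R^n\to[0,1]\), equal to \(1\) on \(Q_6\) and to \(0\) outside \(Q_7\). Put \(\psi=d(\cdot,Z_i)\). (If \(Z_i\) is empty, we merely restrict the preceding region.) Define \(\Omega^{(i)}\) on three overlapping parts of \(N_i\), using in the first two the data of the nearest \(z\in Z_i\):

\[
\Omega^{(i)}=
\begin{cases}
\Omega'&\text{where }\psi<5.9,\\
\Omega^{(i-1)}\cup\{\theta(x,t)\mid t\le\lambda(x-z)\}&\text{where }3<\psi<10,\\
\Omega^{(i-1)}&\text{where }\psi>7.1.
\end{cases}
\]

The second part lies in the union of the sets \(A\). Tracks have diameter less than \(0.1\), so the definitions agree on the overlaps. In the second part, the boundary is the smooth graph \(x\mapsto\theta(x,\lambda(x-z))\). Thus \(\Omega^{(i)}\) is a region of finite type, and (2) holds.

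Its boundary is \(\delta_{i-1}\)-tight over the first and third parts. Over the second, retract \(S\) onto \(W\) by formula (1) of Lemma 3.5, and then move along the tracks to the graph. This fixes the graph and moves points by at most \(2\epsilon_i\). Two applications of Lemma 3.3(b) give tightness over \(N_i\), with constant \(2(c+2)^2\epsilon_i=\delta_i\). The induction is complete.

Denote the final region by \(\Omega_k\), and its boundary by \(M_k\). These regions are defined in \(Z^{r_q}\). By (2), they satisfy \(\Omega_k\subset\operatorname{int}\Omega_{k+1}\), and the layers

\[
W_k=\Omega_{k+1}\setminus\operatorname{int}\Omega_k
\]

cover \(Z^{r_q}\). The layer \(W_k\) lies in the slab \(F^{-1}([(k-1)\eta,(k+2)\eta])\), and both its boundaries are \(\delta_q\)-tight in this slab.

*Step 6. Construction of the products.* Let \(Z'_0\) consist of the points of \(Z_0\) at distance greater than \(20\) from \(Z\setminus Z_0\). Let \(Z'_i\) consist of the points of \(Z\setminus Z'_0\) of color \(i\), and put

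\[
\Delta_i=Z'_0\cup\cdots\cup Z'_i,\qquad s_i=r_{q+i+1}.
\]

For each \(k\), we construct a \(\delta_{q+i}\)-product structure of finite type on \(W_k\) over \(\Delta_i^{s_i}\).

Step 5 made no changes near \(Z'_0\). Hence, for \(i=0\), we may use the trajectories of \(\eta\xi\) from \(M_k\) to \(M_{k+1}\) that meet \(\Delta_0^{s_0}\).

At stage \(i\), apply Lemma 3.5 for each \(z\in Z'_i\), with

\[
A=\overline{Q(z,s_{i-1})},\qquad A_0=A\cap\overline{\Delta_{i-1}^{s_i+\mu}}.
\]

Here \(A^\mu\subset Z^{r_q}\) and \(A_0^{\mu/2}\subset\Delta_{i-1}^{s_{i-1}}\). For \(\theta_0\), take the existing tracks that meet \(A_0^{\mu/2}\). They lie in \(A^\mu\).

Retain the old tracks that meet \(\Delta_{i-1}^{s_i}\), and, for each \(z\), the new tracks that meet \(Q(z,s_i)\). If a retained old track intersects a retained new one, the intersection lies in \(A_0\), since both have diameter less than \(\mu\). The old track is then one of the new tracks, so the two coincide, with their parametrizations. New tracks belonging to different points \(z\) are disjoint.

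The retained tracks therefore form a product structure with the required properties. After \(q\) stages we have product structures \(\theta_k\) on \(W_k\) over \(Z^{3/2}\).

*Step 7. The approximating function.* Define \(G_0\) on \(Z^{3/2}\) by

\[
G_0(\theta_k(x,t))=(k+t)\eta.
\]

This function is continuous, and is smooth with nonzero gradient on each layer, up to the boundary. It satisfies \(|G_0-F|\le2\eta\), and equals \(F^\#\) on \((Z'_0)^1\). A cube of fixed size meets a bounded number of layers. Hence \(G_0\) has finite type up to additive constants.

At a point of \(M_k\), the two one-sided gradients of \(G_0\) are positive multiples of the outer normal to \(\Omega_k\). Every point therefore has a neighborhood in which \(G_0\) is Lipschitz and its derivative in one fixed direction is bounded below, almost everywhere, by a positive constant.

By compactness and finiteness of the list of types, there is \(\beta\in(0,1/4)\), depending only on \(n,c\), with the following property. For every \(x\in Z^1\) there is a Euclidean unit vector \(u\) such that

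\[
\nabla G_0\cdot u\ge\beta,\qquad\|\nabla G_0\|\le1/\beta
\qquad\text{a.e. in }Q(x,\beta).
\]

Let \(G\) be the convolution of \(G_0\) with a nonnegative mollifier supported in \(Q_\beta\). On \(Z^1\),

\[
|G-F|\le2\eta+\beta\le1,\qquad\beta\le\|\nabla G\|\le1/\beta.
\]

For small \(\alpha\), the function \(\widehat g_\alpha(v)=L\alpha G(v/\alpha)\) is defined on \(U=K^{d_0/2}\) and satisfies conclusion (1) of the theorem.

Finally, choose a smooth \(\zeta\), independent of \(\alpha\), with values in \([0,1]\), supported in \(K_0^{d_0/2}\) and equal to \(1\) near \(K_0\). Put

\[
g_\alpha=\zeta f+(1-\zeta)\widehat g_\alpha.
\]

For small \(\alpha\), the unit neighborhood of \(\alpha^{-1}\operatorname{supp}\zeta\) lies in \((Z'_0)^1\). Thus (1) of Step 4 gives

\[
\|\nabla g_\alpha-\nabla f\|\le\frac{L}{4nc}+L\alpha\|\nabla\zeta\|
\qquad\text{on }\operatorname{supp}\zeta.
\]

Since \(L/(nc)\le\|\nabla f\|\le L\) there, both conclusions hold for small \(\alpha\), with \(C=\max\{1/\beta,2nc\}\). Q.E.D.

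**3.7. Proof of Theorem 2.3.** Put \(f(v)=l\cdot\phi(v)-p\cdot v\). Suppose that a derivate container has no element \(M\) with \(l^TM=p^T\). By compactness, its approximations yield approximations of \(f\) near \(x\) with gradients bounded away from zero. Hence \(x\) is regular, by Theorem 2.2.

Conversely, let \(x\) be regular. Theorem 2.2, with \(K=\{x\}\), gives smooth \(g_j\to f\) whose gradients are uniformly bounded and bounded away from zero. Let \(\psi_j\) be mollifications of \(\phi\), and set

\[
\phi_j(v)=\psi_j(v)+\big[g_j(v)+p\cdot v-l\cdot\psi_j(v)\big]\frac{l}{\|l\|^2}.
\]

On a fixed neighborhood of \(x\), these maps converge uniformly to \(\phi\) and have uniformly bounded derivatives. Moreover, \(l^TD\phi_j-p^T=Dg_j\). The closure of the set of all values of the \(D\phi_j\) on this neighborhood is therefore a derivate container with no element satisfying \(l^TM=p^T\). Q.E.D.

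**3.8. Proof of Theorem 2.4.** *Step 1.* We use Akbulut's theorem [1] in the following form; see also [8, Section 9.3]. There is a link \(L_1\cup L_2\subset S^3\), with unknotted components and linking number one, having the following property. Form a compact contractible \(4\)-manifold by removing from the \(4\)-ball a neighborhood of a standard disk bounded by \(L_1\), and attaching a \(0\)-framed \(2\)-handle along \(L_2\). Form another by exchanging the roles of \(L_1\) and \(L_2\). Then the natural identification of their boundaries does not extend to a diffeomorphism.

Place the link in the equator of \(S^4\). Take a standard disk for \(L_1\) in the lower hemisphere and one for \(L_2\) in the upper hemisphere, and let the hemispheres exchange neighborhoods of these disks. After smoothing corners, we obtain

\[
S^4=A\cup_\Sigma B,
\]

where \(A\) and \(B\) are the two manifolds just described. Thus both are contractible, and no diffeomorphism \(A\to B\) restricts to the identity on \(\Sigma\).

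Choose a collar \(\Sigma\times[-1,1]\) and a smooth \(h:S^4\to\mathbb R\) equal to the second coordinate on it, with \(h<-1\) on the rest of \(A\) and \(h>1\) on the rest of \(B\). Define

\[
f(x)=\|x\|\,h(x/\|x\|),\qquad f(0)=0.
\]

This function is Lipschitz. Away from \(0\) it is smooth and has nonzero gradient, so all nonzero points are regular.

*Step 2.* Every set \(\{f>a\}\) is contractible. For \(a<0\) it is star-shaped, and for \(a\ge0\) it is homeomorphic to \((\operatorname{int}B)\times\mathbb R\). Being also open, each of these sets is an absolute retract.

The gradient of \(f\) is homogeneous of degree zero, and its second derivatives are \(O(1/\|x\|)\). Hence there are \(R,b>0\) such that \(P(x)=x+\nabla f(x)\) satisfies

\[
f(P(x))\ge f(x)+2b\qquad(\|x\|\ge R).
\]

We extend \(P\) over the ball \(\|x\|\le R\). Choose \(a_0\) greater than the maximum of \(f\) on this ball, and put \(a_k=a_0-kb\). Successively for \(k=0,1,\dots\), extend \(P\) over the part of the ball where \(a_{k+1}\le f\le a_k\), with values in \(\{f>a_k\}\). This is possible because the values already assigned, on the sphere and on the level \(f=a_k\), lie in that absolute retract.

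After finitely many steps, \(P\) is continuous on \(\mathbb R^5\). By compactness, there are \(b',C>0\) with

\[
|P(x)-x|\le C,\qquad f(P(x))\ge f(x)+b'\qquad(x\in\mathbb R^5).
\]

For \(t>0\), put \(H(x,t)=(t/C)P(Cx/t)\), and put \(H(x,0)=x\). This gives (2.1.1) for \(t\ge0\). The same construction for \(-f\), using the contractibility of \(A\), gives it for \(t\le0\). This proves (a).

*Step 3.* Suppose that (b) fails. Extending by \(f\) outside the unit ball and smoothing inside, we obtain a smooth \(g:\mathbb R^5\to\mathbb R\) with nowhere vanishing gradient, equal to \(f\) outside that ball.

Choose \(T>1\) greater than \(|f|\) and \(|g|\) on the unit ball, and consider

\[
W=\{\|x\|\le2T,\ |g(x)|\le T\}.
\]

Near the part of its boundary where \(\|x\|=2T\), we may use coordinates \((r,y,t)\), where \(r=\|x\|\), \(y\in\Sigma\) is the collar coordinate, and \(t=f(x)\). A partition of unity gives a vector field \(\xi\) with \(\nabla g\cdot\xi=1\) that equals \(\partial/\partial t\) near this part of the boundary.

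Its flow maps \(W\cap\{g=-T\}\) diffeomorphically onto \(W\cap\{g=T\}\), preserving \(y\) on the boundary. Radial projection identifies these manifolds with \(\{h\le-1/2\}\) and \(\{h\ge1/2\}\), that is, with \(A\) and \(B\) less collars. We obtain a diffeomorphism \(A\to B\) equal to the identity on \(\Sigma\), contrary to Step 1. Q.E.D.
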